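# A sharp threshold for the number of principal directions recovered by the Croux–Ruiz-Gazen algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the unpenalized Croux–Ruiz-Gazen algorithm for elliptical functional data with known centre. The eigenvalue gaps are assumed asymptotic to a multiple of $j^{-a-1}$, $a>1$, and the scale estimator is assumed to converge uniformly at a specified logarithmic rate. We show that the first $K$ computed directions are simultaneously consistent if and only if $K^{2a+3}\log\log n=o\{(\log n)^{2a+2}\}$. Below this threshold, we obtain the exact asymptotics of the largest error and a limit law for the last direction.

*MSC:* 62F35; 62H25

*Keywords:* Deflation; Functional principal components; Lower bounds; Projection-pursuit; Robust estimation

## 1. Introduction

The projection-pursuit principal directions of Li and Chen (1985) successively maximize a robust scale of the projected data. Bali et al. (2011) extended them to Hilbert spaces and proved the consistency of the exact maximizers. In practice, the maximization is often replaced by the algorithm of Croux and Ruiz-Gazen (1996, 2005), or *CR algorithm*. It selects the best normalized observation, projects the sample onto the orthogonal complement of that direction, and repeats. The projection step is called deflation.

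Croux et al. (2007) pointed out that the algorithm loses precision in high dimension and that its robust eigenvalue estimates may vanish after $n/2$ steps. On the positive side, Bali and Boente (2014) proved that the first computed direction is consistent at elliptical distributions. They left the later directions open, expecting that the error in the estimated projections would have to be controlled at some rate.

In this paper, we determine how many directions their consistency result can be extended to. We consider the unpenalized algorithm with known centre, under a regularity condition on eigenvalues of order $j^{-a}$ and a mild rate condition on the scale estimator. The first $K$ directions are simultaneously consistent in probability exactly when $K=o(K_n^*)$, where

$$K_n^*=\left\{\frac{(\log n)^{2a+2}}{\log\log n}\right\}^{1/(2a+3)}. \tag{1}$$

For Brownian motion, $K_n^*=(\log n)^{6/7}/(\log\log n)^{1/7}$. The obstruction is indeed the error in the projections: if the true directions were used for deflation, $(\log n)^\beta$ directions could be recovered for every $\beta<1$.

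Error propagation in deflation has been studied by Liao et al. (2024) and Jambulapati et al. (2024), who give guarantees in terms of the accuracy of a generic one-direction routine. The threshold (1) depends on cancellation among the errors of successive steps, so we need their joint distribution. For a single Gaussian element, Lambley et al. (2026) compare the probabilities of narrow cones around different directions. Our proofs use exponential tilting as in small ball theory (see Lifshits, 1997) and the secular equation of Golub (1973). We also condition on the path of the eigenvalues, as Bourgade and Yau (2017) do for eigenvector flows.

Section 2 describes the algorithm and the model. The results are stated in Section 3, and Section 4 gives examples that satisfy the assumptions. Some final comments appear in Section 5. All proofs are in the Appendix.

## 2. The computable projection-pursuit estimators

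### 2.1. Preliminaries

Let $X_1,\dots,X_n$ be independent copies of a random element $X$ of a separable Hilbert space $\mathcal H$. As in Section 3 of Bali and Boente (2014), the centre is known and equal to $0$. For a given scale equivariant functional, $\sigma(\alpha)$ denotes the scale of $\langle\alpha,X\rangle$, and $s_n(\alpha)$ denotes the scale of the sample $\langle\alpha,X_m\rangle$, $1\le m\le n$.

### 2.2. The estimators of the successive directions

For $1\le k\le n$, let $\widehat P_k$ be the orthogonal projection onto $\{\widehat\phi_1,\dots,\widehat\phi_{k-1}\}^\perp$, with $\widehat P_1$ the identity. The CR algorithm sets

$$\widehat\phi_k=\operatorname*{argmax}_{\alpha\in\mathcal A_{n,k}}s_n^2(\alpha),\qquad \mathcal A_{n,k}=\left\{\frac{\widehat P_kX_m}{\|\widehat P_kX_m\|}:\ \widehat P_kX_m\ne0,\ 1\le m\le n\right\}, \tag{2}$$

with any measurable rule for ties. This is the raw procedure described in Section 5 of Bali and Boente (2014).

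### 2.3. Elliptical families

We write $X\sim\mathcal E(0,\Gamma)$ if every image $BX$ under a bounded linear map into a Euclidean space is elliptical with centre $0$ and scatter $B\Gamma B^*$. Here $\Gamma=\sum_j\lambda_j\phi_j\otimes\phi_j$ is compact and positive semi-definite. In this model $\sigma^2(\alpha)$ is proportional to $\langle\alpha,\Gamma\alpha\rangle$, and we normalize $\Gamma$ so that the two are equal.

If $\Gamma$ has infinite rank and $\mathbb P(X=0)=0$, then $X$ is distributed as $\rho Y$, where $Y\sim N(0,\Gamma)$ and $\rho>0$ is independent of $Y$ (Boente et al., 2014, Proposition 2.1). We may thus write $X_m=\rho_mY_m$, and the normalization in (2) removes the factors $\rho_m$.

Every estimator of $\phi_k$ is given the sign that makes its inner product with $\phi_k$ non-negative.

## 3. Consistency of a growing number of approximated directions

We use the following assumptions.

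**A1.** $X\sim\mathcal E(0,\Gamma)$, $\mathbb P(X=0)=0$, $\lambda_1>\lambda_2>\dots>0$, and $j^{a+1}(\lambda_j-\lambda_{j+1})\to a\Lambda$ for some $a>1$ and $\Lambda>0$.

**A2.** $(\log n)^{a+2}\sup_{\|\alpha\|=1}|s_n^2(\alpha)-\langle\alpha,\Gamma\alpha\rangle|\xrightarrow{p}0$.

Assumption **A1** implies $\lambda_j\sim\Lambda j^{-a}$. Throughout, $K=K_n\le n$ is a deterministic sequence tending to infinity. Define

$$M_n(K)=\max_{k\le K}\|\widehat\phi_k-\phi_k\|^2,\qquad b=\frac{\pi}{2\sin(\pi/a)},\qquad e_K=\left(\frac{bK}{\log n}\right)^a,\qquad w_K=\frac{e_KK^{3/2}}{\log n}.$$

**Theorem 3.1.** *Assume **A1** and **A2**, and let $K_n^*$ be given by (1).*

(a) *If $K=o(K_n^*)$, then*

$$\frac{M_n(K)}{e_K+\frac12w_K^2\log K}\xrightarrow{p}1 .$$

(b) *$M_n(K)\xrightarrow{p}0$ if and only if $K=o(K_n^*)$. Moreover, if $\liminf K/K_n^*>0$, then $\mathbb P(M_n(K)\le\eta_n)\to0$ for every sequence $\eta_n\to0$.*

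The error of a single direction changes its nature well before consistency is lost. Let $\zeta$ have the Kolmogorov distribution, that is, the law of the supremum of the absolute value of a Brownian bridge.

**Theorem 3.2.** *Assume **A1** and **A2**. Let $K=o(K_n^*)$ and $K^{a+3}/(\log n)^{a+2}\to\nu\in[0,\infty]$.*

(a) *If $\nu<\infty$, then $\|\widehat\phi_K-\phi_K\|^2/e_K\xrightarrow{d}1+b^a\nu\zeta^2$.*

(b) *If $\nu=\infty$, then $\|\widehat\phi_K-\phi_K\|/w_K\xrightarrow{d}\zeta$.*

The next result shows that the terms involving $w_K$ are due to the estimated projections. Let $\widetilde\phi_k$ be defined as in (2), with $\widehat P_k$ replaced by the projection onto $\{\phi_1,\dots,\phi_{k-1}\}^\perp$.

**Proposition 3.1.** *Assume **A1** and **A2**. If $K\le(\log n)^\beta$ for some $\beta<1$, then $e_K^{-1}\max_{k\le K}\|\widetilde\phi_k-\phi_k\|^2\xrightarrow{p}1$.*

The exponent in (1) can be understood informally as follows. Each deflation acts on the remaining spectrum as a rank-one perturbation. Its leading entries have size $\theta\asymp(\log n)^{-a-1}$, and those off the diagonal have random signs. After $K$ steps, neighbouring eigenfunctions are coupled by an amount $\theta\sqrt K$, and the largest of $K$ such couplings has order $\theta\sqrt{K\log K}$. Consistency is lost when this reaches the gap $K^{-a-1}$.

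## 4. Examples

### 4.1. The scale estimators

Assumption **A2** holds for the standard deviation when $\mathbb E\|X\|^4<\infty$, since the sample covariance operator is then root-$n$ consistent. Robust scales require much less.

**Proposition 4.1.** *Let $\chi:[0,\infty)\to[0,1]$ be non-decreasing, with $\chi(\infty)=1$ and $\chi(x)\le Cx$ for some $C$. Let*

$$s_n(\alpha)=\inf\Big\{s>0:\ \frac1n\sum_{m=1}^n\chi\big(|\langle\alpha,X_m\rangle|/s\big)\le\frac12\Big\}.$$

*If **A1** holds and $\mathbb E\|X\|^\delta<\infty$ for some $\delta>0$, then **A2** holds.*

This covers the MAD and Tukey's biweight M-scale, both taken about the known centre.

### 4.2. The models

Brownian motion and the Brownian bridge satisfy **A1** with $a=2$. So does the Ornstein–Uhlenbeck process in Model 1 of Bali and Boente (2014), whose eigenvalues have the form $c_1/(c_2+z_j^2)$ with $z_j=(j-1)\pi+O(1/j)$. For these processes and their scale mixtures, $e_K=\{\pi K/(2\log n)\}^2$. The error of the $K$th direction becomes random to first order at $K\asymp(\log n)^{4/5}$, and simultaneous consistency fails at $K\asymp(\log n)^{6/7}/(\log\log n)^{1/7}$.

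For comparison, consider the standard deviation with $\mathbb E\|X\|^4<\infty$. The exact maximizers are the sample eigenfunctions, and by the inequality of Davis and Kahan (1970) they are simultaneously consistent for $K=o(n^{1/(2a+2)})$. The numerical approximation therefore reduces a power of $n$ to a fractional power of $\log n$.

## 5. Concluding remarks

Under **A1** and **A2**, the threshold (1) does not depend on the scale estimator or on the radial distribution. It remains the same if $s_n$ is replaced by the true scale $\sigma$, so a more efficient scale estimator cannot raise it.

The results concern the unpenalized algorithm with known centre. The threshold refers to simultaneous consistency, and we do not describe an individual direction whose index is beyond $K_n^*$. Since the asymptotic parameter is $\log n$, the formulas should not be read as accurate approximations at moderate sample sizes.

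## Appendix. Proofs

By rescaling we take $\Lambda=1$, and we replace $\mathcal H$ by the closed span of the $\phi_j$. Put

$$L=\log n,\quad \ell=\log L,\quad \gamma_j=\lambda_j-\lambda_{j+1},\quad \tau=(b/L)^a,\quad\theta=\frac{a\tau}{2L},\quad\kappa=\frac\theta{\gamma_K},\quad\omega=\kappa\sqrt K.$$

In the lemmas, $K\le L^\beta$ for a fixed $\beta\in((2a+2)/(2a+3),1)$. The positive constants $c,C$ do not depend on $n$. Terms written $o(\cdot)$ have deterministic bounds that are uniform in all indices. A quantity is *negligible* if it is at most $Ce^{-c\ell^2}$.

By **A1**,

$$\lambda_j-\lambda_m\asymp\lambda_j\min\{1,(m-j)/j\}\quad(j<m),\qquad |\lambda_j-\lambda_m|\ge c\gamma_K|j-m|\quad(j,m\le6K). \tag{A.1}$$

Also $\tau/\lambda_K\sim e_K$, $\kappa\sim e_KK/(2L)$ and $\omega\sim w_K/2$. Hence $\kappa\ell^r=o(e_K)$ for every fixed $r$, and $K=o(K_n^*)$ is equivalent to $\omega^2\ell\to0$.

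We use three standard inequalities, in which martingales start at $0$.

**(I1)** If a real martingale has increments bounded by $R$ and total conditional variance at most $v$, then its maximal modulus exceeds $x$ with probability at most $2\exp\{-x^2/(2v+2Rx)\}$ (Freedman, 1975).

**(I2)** If the increments of a Hilbert-valued martingale are bounded in norm by constants whose squares sum to $v$, then its maximal norm exceeds $x$ with probability at most $2\exp\{-x^2/(2v)\}$ (Pinelis, 1994, Theorem 3.5).

**(I3)** Fix $\eta>0$. A sum of independent centred variables bounded by $R$, with total variance $v$, exceeds $x\sqrt v$ with probability at least $\exp\{-(1+\eta)x^2/2\}$, provided $x$ is large enough and $xR/\sqrt v$ is small enough in terms of $\eta$ (Kolmogorov's inequality; Stout, 1974, Theorem 5.2.2).

### A single step

Fix $i\le K$. Let $A$ be an operator with eigenvalues $\mu_i>\mu_{i+1}>\cdots$ and orthonormal eigenvectors $\psi_j$, $j\ge i$. Suppose that, for a fixed $c_0>0$,

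$$\lambda_j\le\mu_j\le\lambda_{j-i+1},\qquad\mu_i\le2\lambda_i,\qquad\Delta_j:=\mu_i-\mu_j\ge c_0(\lambda_i-\lambda_j). \tag{A.2}$$

Splitting the sum at $j=2i$ and using (A.1), we get

$$\sum_{j>i}\mu_j/\Delta_j\le CK\ell. \tag{A.3}$$

Let $Y=\sum_{j\ge i}\mu_j^{1/2}Z_j\psi_j$, with $Z_j$ independent standard normal variables, and let $v_j=\langle Y,\psi_j\rangle/\|Y\|$. Put $x_j=\Delta_jv_j^2$. The *deficit* of $Y$ is

$$T=\mu_i-\frac{\langle Y,AY\rangle}{\|Y\|^2}=\sum_{j>i}x_j,$$

and $F$ denotes its distribution function. For $t>0$ and $j>i$, define

$$p_j=\frac{\mu_j}{\mu_j+t},\qquad\sigma_j^2=\frac{1+\mu_j/\Delta_j}{1+\mu_j/t},\qquad g_j=\frac{Z_j}{\sigma_j},$$

$$d(t)=\sum_{j>i}p_j,\qquad S=\sum_{j>i}p_jg_j^2,\qquad Q=\sum_{j>i}p_j\Big(1-\frac t{\Delta_j}\Big)g_j^2 .$$

Since $\Delta_j\mu_jZ_j^2=\mu_itp_jg_j^2$, when $T=t$ we have

$$x_j=tp_jg_j^2/S. \tag{A.4}$$

Let $\mathbb P_0$ be the law under which the $g_j$ are independent standard normal, and set

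$$\mathcal T_t=\Big\{\max_jp_jg_j^2\le\ell^2,\ \ |S-d(t)|\le L^{2/3}\Big\}.$$

**Lemma A.1.** *Under (A.2), the following statements hold uniformly.*

(a) *Let $t\in[\tau/2,2\tau]$. Given $T=t$, the sequence $g$ has $\mathbb P_0$-density $W/\mathbb E_0W$, where $W=SQ^{-1/2}\mathbb I_{\{Q>0\}}$. This density is $1+o(1)$ on $\mathcal T_t$, and $\mathcal T_t^c$ has negligible conditional probability. On $\mathcal T_t$,*

$$\max_jx_j\le C\theta\ell^2,\qquad 1-v_i^2=(1+o(1))\,t/\mu_i. \tag{A.5}$$

(b) *Let $t\in[2\tau/3,3\tau/2]$ and $0\le h\le\theta$. Then $\log F(t)=-(1+o(1))bt^{-1/a}$ and $F(t+h)-F(t)\le C(h/\theta)F(t)$.*

**Proof.** We have

$$Q=\sum_{j>i}\frac{\mu_j(\Delta_j-t)}{\mu_it}Z_j^2=\sum_{j>i}(\sigma_j^{-2}-1)Z_j^2,\qquad\{T\le t\}=\{Z_i^2\ge Q\}.$$

With $(Z_j)_{j>i}$ fixed, $\partial Q/\partial t=-S/t$. The conditional density of $T$ is therefore $We^{-Q/2}/(t\sqrt{2\pi})$. Multiplying the law of $(Z_j)_{j>i}$ by $e^{-Q/2}$ gives $\Pi(t)\mathbb P_0$, where the product $\Pi(t)=\prod_{j>i}\sigma_j$ converges. This proves the formula for the conditional law. It also shows that $T$ has density

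$$f(t)=\frac{\Pi(t)\,\mathbb E_0W}{t\sqrt{2\pi}},\qquad\text{and that}\qquad F(t)\le\mathbb Ee^{-Q/2}=\Pi(t).$$

Recall that $\int_0^\infty\log(1+x^{-a})\,dx=2b$ and $\int_0^\infty(1+x^a)^{-1}dx=2b/a$. Comparing sums with these integrals, and using (A.2), (A.3) and $K\ell=o(L)$, we obtain

$$\log\Pi(t)=-(1+o(1))bt^{-1/a},\qquad d(t)=(1+o(1))(2b/a)t^{-1/a}\asymp L.$$

The probability $\mathbb P_0(\mathcal T_t^c)$ is negligible. This follows from $\mathbb P_0(p_jg_j^2>\ell^2)\le Cp_je^{-\ell^2/4}$ and Bernstein's inequality for $S$. On $\mathcal T_t$, (A.4) gives the first part of (A.5). Then (A.3) gives

$$\sum_{j>i}\frac{x_j}{\Delta_j}=\frac1{\mu_i}\sum_{j>i}x_j\Big(1+\frac{\mu_j}{\Delta_j}\Big)=\frac{t+O(\theta K\ell^3)}{\mu_i},$$

which is the second part. Since $Q=S(1-\sum_jx_j/\Delta_j)$, we have $W=(1+o(1))\sqrt{d(t)}$ on $\mathcal T_t$.

The coefficients of $g_{\lceil L\rceil}^2$ and $g_{\lceil L\rceil+1}^2$ in $Q$ are bounded below by a positive constant. Hence $Q$ has a uniformly bounded density under $\mathbb P_0$, and $\mathbb E_0[Q^{-7/8};Q>0]\le C$. Hölder's inequality gives $(\mathbb E_0W^{3/2})^{2/3}\le CL$, so $\mathbb E_0[W;\mathcal T_t^c]$ is negligible. Thus $\mathbb E_0W=(1+o(1))\sqrt{d(t)}$, and (a) follows.

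Finally, $(\log\Pi)'(t)=d(t)/(2t)\asymp1/\theta$, so $f(s)\asymp f(t)$ for $|s-t|\le\theta$. Consequently $\Pi(t)\ge F(t)\ge c\theta f(t)\ge c\Pi(t)/\sqrt L$, and (b) follows. □

Among $n$ independent copies of $Y$, call the one with the smallest deficit the *winner*. By (b), there is a deterministic interval $I$, whose endpoints are $(1+o(1))\tau$, such that

$$nF(\min I)\le e^{-\sqrt L},\qquad nF(\max I)\ge e^{\sqrt L}. \tag{A.6}$$

The winner is *typical* if $T\in I$, $nF(T)\le\ell^2$ and $\mathcal T_T$ occurs. Given its deficit, the winner has the conditional law in (a), so it is typical except with negligible probability. For a typical winner, (A.4) gives $x_j=(1+o(1))\theta g_j^2$ when $i<j\le6K$. For distinct $j,m$ in this range, it follows that

$$\mathbb E[x_jx_m;\text{typical}]=(1+o(1))\theta^2,\qquad\mathbb E[x_j^2;\text{typical}]\le C\theta^2. \tag{A.7}$$

### An auxiliary algorithm

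We first analyse an algorithm that uses the true scale and a fresh sample at every step. Lemma A.3 will transfer the conclusions to (2).

Given $u_1,\dots,u_{i-1}$, let $P_i$ be the projection onto their orthogonal complement, and let $A_i$ be $P_i\Gamma P_i$ restricted to that complement. Denote its eigenvalues and eigenvectors by $\mu_{ij}$ and $\psi_{ij}$, $j\ge i$. Define

$$D_i(y)=\mu_{ii}-\frac{\langle P_iy,\Gamma P_iy\rangle}{\|P_iy\|^2},$$

and let $F_i$ be the distribution function of $D_i$ under $\mathcal G=N(0,\Gamma)$. Let $y_i$ minimize $D_i$ among $n$ new independent draws from $\mathcal G$, and put $t_i=D_i(y_i)$ and $u_i=P_iy_i/\|P_iy_i\|$. Then $P_iy_i$ is a winner for $A_i$. We write $Z_{ij}$, $v_{ij}$ and $x_{ij}$ for its variables, and omit $i$ when it is fixed.

Almost surely no $v_{ij}$ vanishes. The eigenvalues of $A_{i+1}$ are then the roots $z$ of $\sum_{m\ge i}v_m^2/(z-\mu_m)=0$, with eigenvectors $(z-A_i)^{-1}u_i$. Multiplying by $z-\mu_i$ turns this equation into

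$$\sum_{m>i}\frac{x_m}{z-\mu_m}=1. \tag{A.8}$$

The roots interlace: $\mu_{ij}<\mu_{i+1,j}<\mu_{i,j-1}$ for $j>i$. In particular, $\lambda_j\le\mu_{ij}\le\lambda_{j-i+1}$. Write $\delta_{ij}=\mu_{i+1,j}-\mu_{ij}$. We take $\psi_{1j}=\phi_j$ and orient the eigenvectors by $\langle\psi_{i+1,j},\psi_{ij}\rangle>0$.

Call step $i\le K$ *regular* if all earlier winners are typical and

$$|\mu_{rj}-\mu_{r,j+1}-\gamma_j|\le\gamma_j/2\qquad\text{for }r\le i,\quad r\le j\le3K-r.$$

Call it *good* if, in addition, its own winner is typical.

**Lemma A.2.** *Let $K=o(K_n^*)$. For large $n$, every regular step satisfies (A.2) and $\mu_{ii}=(1+o(1))\lambda_i$. With probability tending to one, all steps $i\le K$ are good and*

$$\mu_{ij}-\mu_{i,j+1}=\gamma_j+o(\gamma_K),\qquad i\le j\le3K-i. \tag{A.9}$$

**Proof.** *Separation.* We claim that, at a regular step,

$$|\mu_{ij}-\mu_{im}|\ge c|\lambda_j-\lambda_m|\qquad\text{for }i\le j\le3K-i\text{ and all }m\ge i. \tag{A.10}$$

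For $m<j$, add up the gaps. For $m>j$, put $q=\lceil(m-j)/2\rceil$ and $s=\min(i-1,q-1)$. Interlacing gives

$$\mu_{ij}\ge\mu_{i-s,j},\qquad \mu_{im}\le\mu_{i-s,m-s}\le\mu_{i-s,j+q}.$$

Either $i-s=1$ or $j+q-1\le3K-(i-s)$. In both cases $\mu_{i-s,j}-\mu_{i-s,j+q}\ge(\lambda_j-\lambda_{j+q})/2$, and (A.1) gives (A.10).

*Increments.* Suppose that step $i$ is good and satisfies (A.2), and let $i<j\le3K-i$. Splitting the sum at $m=6K$ and using (A.5) and (A.10), we get

$$\sum_{m>i,\,m\ne j}\frac{x_m}{|\mu_j-\mu_m|}\le C\kappa\ell^3+Ce_K=o(1). \tag{A.11}$$

As $x_j=o(\gamma_K)$, equation (A.8) has a root in $(\mu_j,\mu_j+2x_j)$, and

$$\delta_j=\frac{x_j}{1-B_j}=(1+o(1))x_j,\qquad B_j=\sum_{m>i,\,m\ne j}\frac{x_m}{\mu_j+\delta_j-\mu_m}. \tag{A.12}$$

By induction on $i$, a regular step has $\mu_{ii}-\lambda_i=\sum_{r<i}\delta_{ri}\le Ci\theta\ell^2=o(\lambda_i)$. Together with (A.10), this shows that it satisfies (A.2).

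*Drift of a gap.* Condition on the past at a regular step $i$, and let $i<j<3K-i$. Put $B=\sum_{m>6K}x_m/(\mu_j-\mu_m)$, and note that $\tau\gamma_j/\lambda_j^2\le Ce_K/K$. For a typical winner and $r\in\{j,j+1\}$,

$$|B_r-B|\le C\sum_{i<m\le6K,\,m\ne r}\frac{x_m}{\gamma_K|m-r|}+\frac{Ce_K}K .$$

By (A.7) and (A.12),

$$\mathbb E\left[\Big|\delta_j-\delta_{j+1}-\frac{x_j-x_{j+1}}{1-B}\Big|;\text{typical}\right]\le C\theta\Big(\kappa\ell+\frac{e_K}K\Big). \tag{A.13}$$

Given $T=t\in I$, Lemma A.1 and (A.4) show that the mean of $\mathbb I_{\mathcal T_t}(x_j-x_{j+1})/(1-B)$ equals

$$\frac t{\mathbb E_0W}\,\mathbb E_0\big[(p_jg_j^2-p_{j+1}g_{j+1}^2)\,U;\mathcal T_t\big],\qquad U=\frac{S}{S'\sqrt Q},\quad S'=S-t\sum_{m>6K}\frac{p_mg_m^2}{\mu_j-\mu_m}. \tag{A.14}$$

Let the superscript $\circ$ indicate that $g_j$ and $g_{j+1}$ are set to $0$. On $\mathcal T_t$, each of $S,S',Q$ has order $L$, and this operation changes each by at most $2\ell^2(1+t/\Delta_j)$. Thus

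$$U=U^\circ\Big\{1+O\Big(\frac{\ell^2}L+\frac{\kappa\ell^2}{j-i}\Big)\Big\}.$$

After replacing $U$ by $U^\circ$, enlarge $\mathcal T_t$ to the event $\{\max_{m\ne j,j+1}p_mg_m^2\le\ell^2,\ |S^\circ-d(t)|\le2L^{2/3}\}$. On this event $tU^\circ/\mathbb E_0W\asymp\theta$, so the enlargement costs $\theta$ times a negligible quantity. Under $\mathbb P_0$, both $U^\circ$ and the new event are independent of $(g_j,g_{j+1})$. Since $|p_j-p_{j+1}|\le C\tau\gamma_j/\lambda_j^2$, the modulus of (A.14) is at most

$$C\theta\Big(\frac{e_K}K+\frac{\ell^4}L+\frac{\kappa\ell^4}{j-i}\Big). \tag{A.15}$$

*Conclusion.* Fix $j$, and consider the variables $(\delta_{ij}-\delta_{i,j+1})\mathbb I_{\{\text{step }i\text{ good}\}}$ for $i<\min(j,3K-j,K)$. By (A.13) and (A.15), the moduli of their conditional means sum to at most

$$C\theta\big(K\kappa\ell+e_K+K\ell^4/L+\kappa\ell^5\big)\le C\gamma_K(\omega^2\ell+\kappa)=o(\gamma_K).$$

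These variables are bounded by $C\theta\ell^2$, and their conditional second moments are at most $C\theta^2$. By (I1), with probability at least $1-L^{-2}$ all their centred partial sums are bounded by $C\theta(\sqrt{K\ell}+\ell^3)=o(\gamma_K)$.

Take a union bound over $j\le3K$, and discard the negligible event that some regular step has an atypical winner. On the remaining event, induction on $i$ shows that every step is good and satisfies (A.9). □

**Lemma A.3.** *Let $K=o(K_n^*)$ and assume **A2**. Let $m_1,\dots,m_K$ be the indices selected by (2). The total variation distance between the laws of $(Y_{m_1},\dots,Y_{m_K})$ and $(y_1,\dots,y_K)$ tends to $0$.*

**Proof.** Put $\varepsilon=L^{-a-2}$. At a good step, Lemma A.1(b) gives

$$n\{F_i(t_i+2\varepsilon)-F_i(t_i)\}\le C\ell^2/L. \tag{A.16}$$

We first show that a later winner would not have been competitive at an earlier step. Let $i<k\le K$, and fix a history $y_1,\dots,y_{k-1}$ for which step $k$ is regular. We claim that

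$$n\,\mathcal G\{y:\ D_i(y)\le t_i+2\varepsilon,\ D_k(y)\le2\tau\}\quad\text{is negligible.} \tag{A.17}$$

By (A.6) and (A.16), it suffices to show that $D_k(y)\le2\tau$ has negligible probability given $D_i(y)=t\in[\tau/2,2\tau]$.

Let $z=P_iy/\|P_iy\|$, $z_j=\langle z,\psi_{ij}\rangle$ and $z'=z-z_i\psi_{ii}$. By Lemma A.1(a), we may assume that

$$\|z'\|^2\asymp\tau/\lambda_i,\qquad z_j^2\le C\theta\ell^2/\Delta_j\quad(j>i).$$

Both $z$ and $u_i$ lie within $C(\tau/\lambda_i)^{1/2}$ of $\pm\psi_{ii}$, and $P_ku_i=0$. Hence $\|P_kz\|^2\le C\tau/\lambda_i$.

Let $\mathcal V$ be spanned by $\psi_{ii}$, $u_1,\dots,u_{k-1}$ and $\psi_{kk},\dots,\psi_{k,2K}$, so that $\dim\mathcal V\le2K+1$. If $D_k(y)\le2\tau$, then (A.10) gives

$$\operatorname{dist}(z',\mathcal V)^2\le\sum_{j>2K}\langle z,\psi_{kj}\rangle^2\le\frac{C\tau}{\lambda_K}\|P_kz\|^2=o(\tau/\lambda_i),$$

and so $\|P_{\mathcal V}z'\|^2\ge c\tau/\lambda_i$. On the other hand, the signs of the $z_j$ are independent and uniform given their moduli. By (A.3),

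$$\sum_{j>i}z_j^2\|P_{\mathcal V}\psi_{ij}\|^2\le\frac{C\theta\ell^2}{\lambda_i}\sum_{j>i}\Big(1+\frac{\mu_{ij}}{\Delta_j}\Big)\|P_{\mathcal V}\psi_{ij}\|^2\le\frac{C\theta K\ell^3}{\lambda_i}.$$

By (I2), the probability in question is at most $2\exp\{-cL/(K\ell^3)\}$. This proves (A.17).

Let $\mathcal S\subset\mathcal H^K$ consist of the sequences for which all steps are good and $D_i(y_k)>t_i+2\varepsilon$ whenever $i<k$. Given the past, the law of $y_k$ is bounded by $n\mathcal G$. Hence Lemma A.2 and (A.17) show that $(y_1,\dots,y_K)\in\mathcal S$ with probability tending to one.

Now let $\mathcal B\subset\mathcal S$ be measurable. For each ordered tuple of $K$ distinct sample indices, consider the event that the corresponding $Y$'s form a point of $\mathcal B$ and every other $Y_m$ satisfies $D_i(Y_m)>t_i+2\varepsilon$ for all $i\le K$. On this event, (2) run with the true scale selects that tuple, so the events are disjoint. When the supremum in **A2** is at most $\varepsilon$, (2) run with $s_n$ selects the same tuple. Therefore

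$$\mathbb P\{(Y_{m_1},\dots,Y_{m_K})\in\mathcal B\}\ge\frac{n!}{(n-K)!}\int_{\mathcal B}\Big\{1-\sum_{i\le K}F_i(t_i+2\varepsilon)\Big\}^{n-K}d\mathcal G^{K}-o(1).$$

The $\mathcal G^K$-density of $(y_1,\dots,y_K)$ is $n^K\prod_i\{1-F_i(t_i)\}^{n-1}$. By (A.16), the density in the display differs from it on $\mathcal S$ by a factor $\exp\{O(K\ell^2/L+K^2\ell^4/n)\}\to1$. The bounds are uniform in $\mathcal B$, and the lemma follows. □

### Accumulation of the errors

By Lemma A.3, it suffices to prove Theorems 3.1(a) and 3.2 with $u_k$ in place of $\widehat\phi_k$.

Let $\mathcal M$ be the $\sigma$-field generated by all the $|Z_{ij}|$, and let $s_{ij}$ be the sign of $Z_{ij}$. Given the past, the signs at step $i$ are uniform and independent of the moduli at that step. The law of those moduli depends only on the spectrum of $A_i$, which by (A.8) is a function of the earlier moduli. Thus the $s_{ij}$ are independent uniform signs, independent of $\mathcal M$.

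For $i<k$, the eigenvector $\psi_{i+1,k}$ is the normalization of

$$\psi_{ik}+\sum_{j\ge i,\,j\ne k}h_{ikj}\psi_{ij},\qquad h_{ikj}=\frac{v_{ij}\,\delta_{ik}}{v_{ik}\,(\mu_{i+1,k}-\mu_{ij})}. \tag{A.18}$$

Each $h_{ikj}$ is $s_{ik}s_{ij}$ times an $\mathcal M$-measurable number. Set $h_{ikj}=0$ if $j<i$ or $j=k$, and define

$$\xi_{kj}=\sum_{i<k}h_{ikj},\qquad\xi_k=\sum_j\xi_{kj}\phi_j,\qquad V_{kj}=\sum_{i<k}h_{ikj}^2.$$

Given $\mathcal M$ and for fixed $k$, the $\xi_{kj}$ are independent Rademacher sums with variances $V_{kj}$.

**Lemma A.4.** *Let $K=o(K_n^*)$.*

(a) *On an event of $\mathcal M$ whose probability tends to one, for all $k\le K$ and $j\neq k$,*

$$V_{kj}=(1+o(1))\frac{\theta^2\min(k,j)}{(\lambda_k-\lambda_j)^2}\,\mathbb I_{\{j\le2K\}}+r_{kj},\qquad\sum_j|r_{kj}|\le C\kappa\ell^5, \tag{A.19}$$

*and $|h_{ikj}|\le C\sqrt\kappa\,\ell$ for all $i<k$.*

(b) *With the sign convention of Section 2.3, $\|u_k-\phi_k\|^2=\tau/\lambda_k+\|\xi_k\|^2+R_k$, where $R_K=o_P(e_K+\omega^2)$ and $\max_{k\le K}|R_k|=o_P(e_K+\omega^2\ell)$.*

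**Proof.** (a) Work on the event of Lemma A.2. By (A.12), $h_{iki}^2\le Cx_k/\Delta_k$ and, for $j>i$,

$$h_{ikj}^2=(1+o(1))\frac{x_kx_j}{(\mu_k-\mu_j)^2}\cdot\frac{\Delta_k}{\Delta_j}.$$

We have $|\Delta_k-\Delta_j|=|\mu_k-\mu_j|$. By (A.11), replacing $\Delta_k/\Delta_j$ by $1$ therefore causes a total error, over $j$, of at most

$$Cx_k\sum_j\frac{x_j}{\Delta_j|\mu_k-\mu_j|}\le\frac{Cx_k}{\Delta_k}\sum_j\Big(\frac{x_j}{\Delta_j}+\frac{x_j}{|\mu_k-\mu_j|}\Big)\le\frac{Cx_k}{\Delta_k}\le\frac{C\kappa\ell^2}{k-i}.$$

Each main term is at most $C\kappa^2\ell^4$, so the bound on $|h_{ikj}|$ follows. Summed over $i$, these errors and the terms $h_{iki}^2$ contribute at most $C\kappa\ell^3$. The main terms with $j>2K$ contribute at most $CK\theta\ell^2\tau/\lambda_K^2\le C\kappa\ell^2$.

For $j\le2K$, (A.9) gives $\mu_{ik}-\mu_{ij}=(1+o(1))(\lambda_k-\lambda_j)$. Apply (A.7) and (I2) to the variables $x_{ik}x_{ij}\mathbb I_{\{\text{step }i\text{ good}\}}$, which are bounded by $C\theta^2\ell^4$. Outside a negligible event,

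$$\sum_{i<\min(k,j)}x_{ik}x_{ij}=(1+o(1))\theta^2\min(k,j)+O(\theta^2\sqrt K\ell^5)$$

for all these $k,j$. By (A.1), the last term adds at most $C\kappa^2\sqrt K\ell^5\le C\kappa\ell^5$ to $\sum_j|r_{kj}|$. This proves (a).

(b) Condition on $\mathcal M$, on the event in (a). Put $\bar V=\omega^2+\kappa\ell^5$, so that $\sum_jV_{kj}\le C\bar V$ and $\bar V\ell\to0$. Let

$$N_{ik}=\prod_{r<i}\Big(1+\sum_jh_{rkj}^2\Big)^{1/2}=1+O(\bar V).$$

By (A.18), $(N_{ik}\psi_{ik})_{i\le k}$ is a martingale started at $\phi_k$. Its increments $N_{ik}\sum_jh_{ikj}\psi_{ij}$ have $\mathcal M$-measurable norms. Hence (I2) gives $\max_{i\le k\le K}\|\psi_{ik}-\phi_k\|\le C(\bar V\ell)^{1/2}$ with probability tending to one.

The auxiliary algorithm does not depend on $K$, and $2K=o(K_n^*)$. The same argument with $2K$ therefore gives, with probability tending to one,

$$\max_{i\le j\le2K}\|\psi_{ij}-\phi_j\|\le C(\bar V\ell)^{1/2}=o(1). \tag{A.20}$$

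Next, write

$$N_{kk}\psi_{kk}-\phi_k-\xi_k=\sum_{i<k}\sum_jh_{ikj}(N_{ik}\psi_{ij}-\phi_j).$$

Delete each term with $j\le2K$ for which $\psi_{ij}$ violates the bound in (A.20). This modification is predictable, and with probability tending to one it changes nothing. At step $i$, reveal $s_{ik}$ first and then the other signs one at a time. The modified sum is a martingale, and by (A.19) the squares of its increment bounds add up to at most $o(\bar V)+C\kappa\ell^5$. Applying (I2), and passing to the limit in the sums over $j$, we obtain

$$\|\psi_{KK}-\phi_K-\xi_K\|^2=o_P(e_K+\omega^2),\qquad\max_{k\le K}\|\psi_{kk}-\phi_k-\xi_k\|^2=o_P(e_K+\omega^2\ell). \tag{A.21}$$

Inequality (I2) also gives $\|\xi_K\|^2=O_P(\bar V)$ and $\max_k\|\xi_k\|^2=O_P(\bar V\ell)$.

Finally, put $\bar u_k=s_{kk}u_k$. Then

$$\|\bar u_k-\phi_k\|^2=2(1-|v_{kk}|)+|v_{kk}|\,\|\psi_{kk}-\phi_k\|^2-2s_{kk}\sum_{j>k}v_{kj}\langle\psi_{kj},\phi_k\rangle.$$

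The first term is $(1+o(1))\tau/\lambda_k$, by (A.5) and Lemma A.2. In the last sum, $v_{kj}^2\le C\kappa\ell^2$ and $\sum_{j>k}\langle\psi_{kj},\phi_k\rangle^2\le\|\psi_{kk}-\phi_k\|^2$. Apply (I2) given $\mathcal M$ and the earlier signs. Outside a negligible event, that sum is bounded in modulus, for all $k\le K$, by

$$\sqrt\kappa\,\ell^2\|\psi_{kk}-\phi_k\|=o\big(e_K+\|\psi_{kk}-\phi_k\|^2\big).$$

Together with (A.21), this proves the expansion for $\bar u_k$. In particular $\max_k\|\bar u_k-\phi_k\|\xrightarrow{p}0$, so with probability tending to one all the $\bar u_k$ obey the sign convention. □

**Proof of Theorem 3.1.** (a) Put $G=e_K+2\omega^2\log K$, which is asymptotic to the denominator in the statement. If $K\ge\sqrt L$, then $\ell\le2\log K$. Otherwise $\omega^2\ell/e_K\le CK^3\ell/L^2\to0$. In both cases $e_K+\omega^2\ell\le CG$. By Lemmas A.3 and A.4, it remains to show that

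$$G^{-1}\max_{k\le K}\big(\tau/\lambda_k+\|\xi_k\|^2\big)\xrightarrow{p}1.$$

Condition on $\mathcal M$, on the event of Lemma A.4(a), and fix $\eta\in(0,1/2)$.

*Upper bound.* Let $V^*=(1+\eta)\omega^2+C\kappa\ell^5$. Since $\min_{j\le K}\gamma_j\sim\gamma_K$, (A.19) gives $V_{kj}\le V^*$ and $\sum_jV_{kj}\le CV^*$ for large $n$. A Rademacher sum is sub-Gaussian with its own variance as parameter. With $s=(1-\eta)/V^*$, this gives

$$\mathbb E\big[e^{s\|\xi_k\|^2/2}\mid\mathcal M\big]\le\prod_j(1-sV_{kj})^{-1/2}\le C_\eta.$$

By Markov's inequality and a union bound, with probability tending to one,

$$\max_{k\le K}\|\xi_k\|^2\le2\,\frac{1+\eta}{1-\eta}\,V^*\log K.$$

Since $\kappa\ell^5\log K=o(e_K)$ and $\eta$ is arbitrary, the upper bound follows.

*Lower bound.* By passing to subsequences, we may assume that either $\omega^2\log K=o(e_K)$ or $\omega^2\log K\ge ce_K$. In the first case it suffices to take $k=K$.

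In the second case, $\kappa\ell^r=o(\omega^2)$ for every $r$. Consider the even $k\in[(1-\eta)K,K]$. The variables $\xi_{k,k+1}$ involve disjoint sets of signs, so they are independent given $\mathcal M$. By Lemma A.4(a), their variances are $(1+o(1))\omega^2(k/K)^{2a+3}$, and their summands are $o(\omega/\ell)$. Inequality (I3) gives

$$\mathbb P\big(\xi_{k,k+1}^2>2(1-\eta)V_{k,k+1}\log K\mid\mathcal M\big)\ge K^{-(1-\eta^2)}.$$

There are at least $\eta K/2-1$ such indices, so with probability tending to one at least one of these events occurs. For that index,

$$\tau/\lambda_k+\|\xi_k\|^2\ge(1-o(1))(1-\eta)^{2a+4}G.$$

Letting $\eta\to0$ proves (a).

(b) Sufficiency follows from (a), because $w_K^2\ell=b^{2a}(K/K_n^*)^{2a+3}$.

Conversely, suppose that $K\ge cK_n^*$ along a subsequence, and let $\eta_n\to0$. Choose $q_n\to0$ so slowly that $K'=\lfloor q_nK_n^*\rfloor\ge\sqrt L$ and $\eta_n=o(q_n^{2a+3})$. Then $w_{K'}^2\log K'\ge cq_n^{2a+3}$, and (a) applies to $K'$. Along the subsequence, eventually $K'\le K$, so

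$$\mathbb P(M_n(K)\le\eta_n)\le\mathbb P(M_n(K')\le\eta_n)\to0.$$

This proves the last assertion. It also proves necessity, since $M_n(K)\xrightarrow{p}0$ would give $\mathbb P(M_n(K)\le\eta_n)\to1$ for some $\eta_n\to0$. □

**Proof of Theorem 3.2.** We have $4\omega^2/e_K\sim w_K^2/e_K\to b^a\nu$. If $\nu=0$, then $\|\xi_K\|^2=O_P(\bar V)=o_P(e_K)$, and Lemmas A.3 and A.4 give the result.

Let $\nu>0$, so that $\kappa\ell^5=o(\omega^2)$. By Lemma A.4(a), $V_{K,K+r}/\omega^2\to r^{-2}$ for each fixed $r\ne0$, and all the summands $h_{iKj}$ are $o(\omega)$. Moreover,

$$\omega^{-2}\sum_{|j-K|>r_0}V_{Kj}\le C/r_0+o(1).$$

Given $\mathcal M$, apply Lindeberg's theorem to the independent coordinates with $|j-K|\le r_0$, and Markov's inequality to the rest. Letting $r_0\to\infty$ gives

$$\frac{\|\xi_K\|^2}{4\omega^2}\xrightarrow{d}\sum_{r\ne0}\frac{Z_r^2}{4r^2}\overset{d}{=}\sum_{r\ge1}\frac{E_r}{2r^2},$$

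where the $Z_r$ are independent standard normal and the $E_r$ are independent standard exponential variables. The last series is a classical representation of the law of $\zeta^2$ (see Biane et al., 2001). Both statements now follow from Lemmas A.3 and A.4(b). □

**Proof of Proposition 3.1.** For each $k\le K$, apply Lemma A.1 with $i=k$ and $\mu_j=\lambda_j$ to the projected sample. By a union bound, all $K$ winners are typical with probability tending to one.

Given a typical winner, (A.16) shows that some other deficit lies within $2L^{-a-2}$ of the smallest one with probability at most $C\ell^2/L$. Since $K\ell^2/L\to0$, **A2** implies that, with probability tending to one, every $\widetilde\phi_k$ is the corresponding normalized winner. Then (A.5) gives $\|\widetilde\phi_k-\phi_k\|^2=(1+o(1))\tau/\lambda_k$, uniformly in $k\le K$. □

**Proof of Proposition 4.1.** The projection $\langle\alpha,X\rangle$ is distributed as $\sigma(\alpha)X_0$, where $X_0=\rho Z$ with $Z$ standard normal. The function $J(s)=\mathbb E\chi(|X_0|/s)$ satisfies $J(1)=1/2$. The density of $|X_0|$ is bounded below on compact subsets of $(0,\infty)$. Hence, for small $x>0$,

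$$J(1+x)\le1/2-cx,\qquad J(1-x)\ge1/2+cx. \tag{A.22}$$

Put $h=L^{-a-3}$, and let $s$ range over the positive multiples of $h$ up to $\lambda_1^{1/2}+1$. The functions

$$f_s^\pm(x)=h^{-4}\int_0^{h^4}\chi\{(|x|\pm y)_+/s\}\,dy$$

are $h^{-4}$-Lipschitz and bracket $\chi(|x|/s)$.

Their means at $\langle\alpha,X\rangle$ differ by $O(h^{3/2})$, uniformly in $\alpha$ and $s$. Indeed, where $|x|/s\le h^{3/2}$, this follows from $\chi(x)\le Cx$. Elsewhere, the argument of $\chi$ changes by a factor between $1-h^{3/2}$ and $1+h^{3/2}$, and $\log|X_0|$ has a bounded density.

Truncate at $\|X\|\le n^{1/4}$, and use the symmetrization and contraction inequalities (Ledoux and Talagrand, 1991). The expected supremum over $\|\alpha\|=1$ of the empirical deviation of $f_s^\pm(\langle\alpha,X\rangle)$ is then at most $Ch^{-4}n^{-1/4}+2\mathbb P(\|X\|>n^{1/4})$. This decays like a power of $n$, while there are only $O(1/h)$ values of $s$.

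The empirical means of $\chi(|\langle\alpha,X\rangle|/s)$ are therefore within $O_P(h^{3/2})$ of their expectations, uniformly in $\alpha$ and $s$. By (A.22) and monotonicity in $s$, $\sup_{\|\alpha\|=1}|s_n(\alpha)-\sigma(\alpha)|\le2h$ with probability tending to one. This implies **A2**. □
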